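# A Short Proof of the Optimality of Regular Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boltyanski proved that a regular synthesis of trajectories satisfying the Maximum Principle is optimal for the Lagrange, Mayer, and Bolza problems. We give one short proof for all three. As in the original argument, the cost is understood to be continuous up to the terminal set, and the closed-loop field to be regular up to the ends of its arcs; a local Lipschitz condition suffices. Abnormal extremals are allowed. The proof uses neither Sard's theorem nor the implicit function theorem, and it needs neither differentiability of the cost nor continuity of the switching moments.

*Keywords:* Regular synthesis; Maximum principle; Sufficient conditions; Bellman inequality

## 1. THE OPTIMIZATION PROBLEM

Let $G\subset R^n$ be open and let $U\subset R^m$ be arbitrary. We study the controlled object

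$$\dot x=f(x,u),\qquad x\in G,\quad u\in U,\tag{1}$$

with the performance index

$$J=g(x(t_1))+\int_{t_0}^{t_1}f^0(x(t),u(t))\,dt.\tag{2}$$

The functions $f,f^0$ and their first derivatives in $x$ are continuous on $G\times U$, and $g\in C^1(G)$. This is the Bolza problem. It becomes the Lagrange problem for $g=0$ and the Mayer problem for $f^0=0$.

A *process* is a piecewise continuous control (with one-sided limits in $U$) together with a corresponding solution of (1). Its duration is free. The terminal set $M\subset G$ is closed in $G$. A process ending on $M$ is *optimal* if no smaller value of $J$ is given by a process that starts at the same point, ends on $M$, and stays in $G\setminus M$ before its last moment.

For a number $\lambda\ge0$ and a covector $\psi$, put

$$H(\lambda,\psi,x,u)=\langle\psi,f(x,u)\rangle-\lambda f^0(x,u).$$

Our aim is the main theorem of [2], Theorem 6 there, together with its Mayer and Bolza forms, Theorems 7 and 8. In the notation of [2], our $M$ and $\lambda$ are $M_1$ and $-\psi_0$, and the cost $V$ of the synthesis is $-\omega$.

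Beyond calculus and the basic existence and Gronwall estimates for differential equations, we use two facts. One is Fubini's theorem. The other is that a Lipschitz map from a subset of $R^d$ into $R^d$ takes null sets to null sets.

## 2. DYNAMIC PROGRAMMING WITHOUT DERIVATIVES

DEFINITION 1. A subset of $R^n$ is *thin* if it is covered by countably many sets $\varphi(K)$, where $K\subset R^{n-1}$ and $\varphi:K\to R^n$ is Lipschitz.

We may take $K$ closed, since $\varphi$ extends to the closure.

DEFINITION 2. Let $V$ be a real function on a set $D\subset R^n$, and let $\mathcal B$ be a family of subsets of $D$. A nonzero pair $(\lambda,p)$ with $\lambda\ge0$ *supports* $V$ at $a\in D$ if, for every $\eta>0$, there is a set $B\in\mathcal B$ containing $a$ such that

$$\lambda\,(V(z)-V(a))+\langle p,z-a\rangle\ge-\eta|z-a|\qquad\text{for all }z\in B.\tag{3}$$

Positive multiples of a supporting pair are again supporting. The sets $B$ need not be open, or even measurable.

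MAIN LEMMA. *Let $V$ be continuous on an open set $D\subset G$, let $N$ be thin, and let $\mathcal B$ be a countable family of subsets of $D$. Suppose that at each $a\in D\setminus N$ the function $V$ has a supporting pair with*

$$H(\lambda,p,a,u)\le0\qquad\text{for all }u\in U.\tag{4}$$

*Then every process lying in $D$ satisfies*

$$V(x(t_0))\le V(x(t_1))+\int_{t_0}^{t_1}f^0(x(t),u(t))\,dt.\tag{5}$$

*Proof.* Fix such a pair at each point of $D\setminus N$.

*Step 1: the points with $\lambda=0$ form a thin set.* At such a point $a$, normalize $|p|=1$. Choose $e$ from a fixed countable dense set of unit vectors with $|e-p|\le\frac14$, and choose $B$ as in (3) for $\eta=\frac14$. If two points $a,a'$ receive the same $(e,B)$, then (3), applied at both of them, gives

$$|\langle e,a-a'\rangle|\le\tfrac12|a-a'|.$$

On the set of points receiving $(e,B)$, the orthogonal projection to $e^\perp$ therefore has a Lipschitz inverse. There are countably many pairs $(e,B)$, so the claim follows.

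Adding these points to $N$, we obtain a thin set $Q$. Outside $Q$ we normalize $\lambda=1$.

*Step 2: choice of a trajectory.* Inequality (5) is additive over time intervals, so we may assume that the control is continuous and the interval is $[0,T]$. Suppose that (5) fails.

For $\xi$ in a small closed ball $Z$ about $x(0)$, the solutions $y(t,\xi)$ of $\dot y=f(y,u(t))$, $y(0)=\xi$, exist on $[0,T]$ and lie in one compact subset of $D$. Put

$$I(t,\xi)=\varepsilon t+\int_0^tf^0(y(s,\xi),u(s))\,ds,\qquad W(t,\xi)=V(y(t,\xi))+I(t,\xi).$$

If $\varepsilon>0$ and $Z$ are small enough, then by continuity there is a nonempty open interval $C$ with

$$W(0,\xi)>c>W(T,\xi)\qquad\text{for all }\xi\in Z,\ c\in C.\tag{6}$$

We claim that the set

$$E=\{(\xi,W(t,\xi)):\ \xi\in Z,\ 0\le t\le T,\ y(t,\xi)\in Q\}$$

is null in $R^{n+1}$. By Gronwall's inequality, used in both directions of time, the map

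$$\Psi:\ (t,y(t,\xi),s)\longmapsto(\xi,s+I(t,\xi)),\qquad s\in R,$$

is well defined and Lipschitz. Let $\varphi(K)$ be one of the sets covering $Q$. The points $(t,q,V(\varphi(q)))$ with $0\le t\le T$ and $q\in\varphi^{-1}(D)$ form the graph of a continuous function on a Borel subset of $R^n$. This graph is null in $R^{n+1}$. So is its image under the Lipschitz map $(t,q,s)\mapsto\Psi(t,\varphi(q),s)$, taken where that map is defined. Countably many such images cover $E$, which proves the claim.

By Fubini's theorem we can fix $\xi\in Z$ such that $(\xi,c)\notin E$ for almost every $c\in C$. From now on we omit $\xi$ from the notation for $y$ and $W$.

*Step 3: counting the levels.* Take such a level $c$, and let $\tau$ be the last moment at which $W(\tau)=c$. By (6), this moment exists, $\tau<T$, and $W<c$ on $(\tau,T]$. The point $a=y(\tau)$ is outside $Q$, because $(\xi,c)\notin E$.

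Let $(1,p)$ be the pair at $a$, let $L>0$ bound $|\dot y|$, and choose $B$ as in (3) for $\eta=\varepsilon/(2L)$. For those $h>0$ with $y(\tau+h)\in B$, inequalities (3) and (4) give

$$W(\tau+h)-W(\tau)\ \ge\ \bigl(\varepsilon-\eta L-H(1,p,a,u(\tau))\bigr)h+o(h)\ \ge\ \tfrac12\varepsilon h+o(h).$$

The left side is negative, so such $h$ cannot be arbitrarily small. Hence, for some rational $r\in(\tau,T)$,

$$\tau=\max\{t\in[0,r]:\ y(t)\in B\}.$$

Thus the pair $(B,r)$ determines $\tau$, and with it $c=W(\tau)$. There are only countably many such pairs, whereas almost every $c\in C$ is obtained. This contradiction proves (5). ■

*Remark.* Take for $\mathcal B$ the rational balls in $D$. Then $(1,-\operatorname{grad}V(a))$ supports $V$ wherever $V$ is differentiable, and (4) is the Bellman inequality. With $V=-\omega-g$, this recovers the Main Lemma of [2].

Two devices in the proof are classical. The cone argument of Step 1 is that of the Kolmogorov–Verchenko theorem on contingents [8, Ch. IX]. The last crossing of a well-chosen level comes from Zygmund's monotonicity criterion [8, Ch. VI].

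## 3. REGULAR SYNTHESIS

Boltyanski introduced regular synthesis for time-optimal problems [1] and later treated general performance indices [2]. Related theories are due to Young [10] and Brunovský [3, 4]; for textbook accounts see [5, 9]. Piccoli and Sussmann [7], from whom we borrow the word "thin", proved a sufficiency theorem that allows infinitely many switchings and weaker continuity of the cost. We do not recover those extensions.

The usual proof has two parts. First one differentiates the trajectories with respect to the initial point and identifies the adjoint vector with the gradient of the cost. Then one perturbs a competing trajectory so that it meets the singular set at most countably often, and deduces monotonicity across the exceptional moments. A compact version of the second part, based on Sard's theorem and following [7], is given by Garavello [6, Lemmas 4.1 and 4.2].

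Our Main Lemma replaces the second part, and it reduces the first to a comparison of two trajectories. We have not seen the null-graph argument of Step 2, or the use of the countable family $\mathcal B$, in earlier proofs of this theorem.

We now list the properties of a regular synthesis that the proof uses.

DEFINITION 3. A *regime* $(S,v,\Pi)$ consists of a set $S\subset G$, a continuous feedback $v:S\to U$, and an exit set $\Pi\subset G$. The closed-loop field $f(x,v(x))$ must be the restriction to $S$ of a locally Lipschitz field $F$ defined on an open set. The set $\Pi$ must be a $C^1$ submanifold or a *curved polyhedron*, that is, the image of a compact convex polyhedron under a $C^1$ embedding.

An *arc* of the regime is a solution $x:[0,\theta]\to S$ of $\dot x=F(x)$, with $\theta>0$ and control $v(x(t))$, such that $x(\theta)\in\Pi$ and $F(x(\theta))$ is not in the tangent space of $\Pi$ at $x(\theta)$.

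DEFINITION 4. A *countable synthesis* assigns to each point of $G\setminus M$ one or more *indicated* processes leading from that point to $M$. We require that, for some thin set $N$ and some countable collection of regimes, the following conditions hold.

(S1) Each indicated process starting outside $N$ consists of finitely many arcs of these regimes. The exit set $\Pi$ of its last arc lies in $M$.

(S2) Each such process satisfies the Maximum Principle. That is, there are $\lambda\ge0$ and a continuous, piecewise $C^1$ covector $\psi(t)$, not both zero, such that on every arc

$$\dot\psi=-H_x(\lambda,\psi,x,u),\qquad \max_{w\in U}H(\lambda,\psi,x,w)=H(\lambda,\psi,x,u)=0,\tag{7}$$

and $\psi(t_1)+\lambda\operatorname{grad}g(x(t_1))$ is orthogonal to the last exit set at $x(t_1)$.

(S3) All indicated processes from a point $a$ have the same cost $V(a)$. The function $V$, extended by $V=g$ on $M$, is continuous on $G$.

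*A regular synthesis in the sense of* [2, Definitions 2–4] *is a countable synthesis.* Indeed, there $N$ is a locally finite union of curved polyhedra of dimension less than $n$, so it is thin. The set $G\setminus(M\cup N)$ is divided into countably many smooth cells.

By conditions (B)–(D) of [2], an indicated trajectory starting in a cell runs successively along finitely many cells $\sigma$ of the first type. Along each it follows a smooth feedback until it arrives, at a nonzero angle, on a set $\Pi(\sigma)$. This set is another cell or, at the end, a curved polyhedron in $M$. We take one regime for each such $\sigma$, letting $S$ be $\sigma$ together with the ends of the arcs along it. This gives (S1). Condition (E) of [2], in each of its three forms, gives (S2). Condition (F), for the performance index in question, gives (S3).

Here we follow two conventions that are implicit in [2] and are used in the proof given there.

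(a) *Regularity of the feedback includes the closed-loop field and the ends of the arcs.* The standing assumptions of [2] mention only continuity of $f$ in $u$. Its proof, however, differentiates $f$ in $u$ and applies smooth dependence on initial data up to the moment of arrival. We need only the weaker regularity in Definition 3. Neither that proof nor ours covers closed-loop fields that are merely continuous.

(b) *Continuity of the cost includes the points of $M$.* The proof in [2] needs this to apply its Theorem 2. Example 1 below shows that it cannot be omitted.

## 4. OPTIMALITY OF THE INDICATED TRAJECTORIES

THEOREM 1. *For the problem* (1), (2), *every indicated process of a countable synthesis is optimal.*

*Proof.* Put $D=G\setminus M$. For each $z\in D\setminus N$ fix an indicated process starting at time $0$, together with its division into arcs. Call the list of its regimes the *itinerary* of $z$, and let $\theta_1(z),\dots,\theta_k(z)$ be the durations of the arcs.

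For an itinerary of length $k$ and an open ball $O\subset R^{n+k}$ with rational center and radius, form the set of all $z$ having this itinerary and satisfying $(z,\theta_1(z),\dots,\theta_k(z))\in O$. These sets make up a countable family $\mathcal B$. The theorem rests on the following assertion.

*If $\lambda,\psi(t)$ are multipliers of the process from $a\in D\setminus N$, then $(\lambda,\psi(0))$ supports $V$ at $a$.*

This pair is nonzero, since for $\lambda=0$ the equation for $\psi$ is linear and homogeneous. Suppose the assertion fails. Shrinking the ball $O$, we find that for some fixed $\eta>0$ inequality (3) is violated by a sequence of points $z\to a$, $z\ne a$, which have the itinerary of $a$ and satisfy $\theta_j(z)\to\theta_j(a)$ for all $j$. It is therefore enough to prove that, along any such sequence,

$$\lambda\,(V(z)-V(a))+\langle\psi(0),z-a\rangle\ge o(\delta),\qquad\delta=|z-a|.\tag{8}$$

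Consider corresponding arcs of the two processes: $x(t)$, $0\le t\le\theta$, for the process from $a$, and $\bar x(t)$, $0\le t\le\theta+\Delta$, for the process from $z$. Time is counted from the beginning of each arc, and $\Delta\to0$. Assume that $\bar x(0)-x(0)=O(\delta)$, as is true for the first arcs.

Prolong $x$ slightly as a solution of $\dot x=F(x)$. Gronwall's inequality gives $\bar x(t)-x(t)=O(\delta)$ uniformly on $[0,\theta+\Delta]$, and so

$$\bar x(\theta+\Delta)-x(\theta)=\Delta\,F(x(\theta))+o(|\Delta|)+O(\delta).$$

The left side is a chord of $\Pi$, so its component normal to $\Pi$ at $x(\theta)$ is $o(|\Delta|+\delta)$. The normal component of $F(x(\theta))$ is nonzero. Hence $\Delta=O(\delta)$.

Put $\rho=1+\Delta/\theta$ and $y(t)=\bar x(\rho t)$. Then $y-x=O(\delta)$ uniformly on $[0,\theta]$. In particular the next arcs also start $O(\delta)$ apart, so by induction these estimates hold on all arcs.

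The controls $w=v(y)$ converge uniformly to $u=v(x)$, and $\dot y=\rho f(y,w)$. Suppress the arguments $\lambda,\psi(t)$ of $H$. By (7) we have $H(x,u)=0$ and $H(x,w)\le0$. Therefore

$$\begin{aligned}
\frac d{dt}\langle\psi,y-x\rangle-\lambda\bigl(\rho f^0(y,w)-f^0(x,u)\bigr)
&=\rho H(y,w)-H(x,u)-\langle H_x(x,u),y-x\rangle\\
&\le\rho\bigl(H(y,w)-H(x,w)\bigr)-\langle H_x(x,u),y-x\rangle\\
&=\langle\rho H_x(\zeta,w)-H_x(x,u),\,y-x\rangle,
\end{aligned}\tag{9}$$

where $\zeta(t)$ lies on the segment from $x(t)$ to $y(t)$. Since $H_x$ is continuous, the last expression is $o(\delta)$ uniformly in $t$.

Integrate (9) and add over the arcs. The integral of $\rho f^0(y,w)$ is the running cost of the arc $\bar x$, and the boundary terms at the junctions cancel. Denoting the terminal points of the two processes by $b$ and $\bar b$, we obtain

$$\lambda\,(V(z)-V(a))+\langle\psi(0),z-a\rangle\ \ge\ \langle\psi(t_1),\bar b-b\rangle+\lambda\,(g(\bar b)-g(b))+o(\delta).$$

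Here $\bar b-b=O(\delta)$ is a chord of the last exit set. By the orthogonality condition in (S2), the right side is $o(\delta)$. This proves (8) and the assertion.

By (7), the pair $(\lambda,\psi(0))$ also satisfies (4), so the Main Lemma applies. Let a process stay in $D$ for $t_0\le t<t_1$ and end on $M$. Apply (5) on $[t_0,t]$ and let $t\uparrow t_1$. By (S3) we get $V(x(t_0))\le J$. Every indicated process from $x(t_0)$ has cost $V(x(t_0))$, including when $x(t_0)\in N$, and so it is optimal. ■

By Section 3, Theorem 1 contains Theorems 6, 7, and 8 of [2]:

THEOREM 2 (Boltyanski). *Suppose that a Lagrange, Mayer, or Bolza problem has a regular synthesis in the sense of* [2], *understood with conventions* (a) *and* (b). *Then each indicated trajectory is optimal.* ■

*Remark.* Computation (9) is a finite-difference form of the classical calculation for a field of extremals (compare [1, 7, 9]), and rescaling time on each arc is a standard device. The simplification is that (9) is needed only for trajectories whose durations are already known to be close.

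The proof never uses the dimensions of the cells or the way they adjoin. It takes no derivatives in $u$. It needs only $g\in C^1$, whereas Theorems 7 and 8 of [2] assume $g\in C^2$.

## 5. EXAMPLES

*Example 1.* On the line, let $\dot x=u$, $|u|\le1$, $f^0=1$, $g=0$, and $M=\{0,1\}$. Send the points $x>1$ to $1$ and all other points outside $M$ to $0$, at unit speed. These processes satisfy (S1) and (S2), and their cost is continuous outside $M$. They are not optimal for $\frac12<x<1$. Thus convention (b) is necessary.

*Example 2.* The angle condition alone does not make the exit time from a lower-dimensional cell continuous. In $R^3$, let $\sigma$ be the square $\{(s,0,t):|s|<1,\ |t|<1\}$ with the slit $\{s\le0,\ t=0\}$ removed, and let $F=(0,0,1)$. Let $\Pi$ be a smooth curve, disjoint from $\sigma$, that runs along the slit, leaves the plane as $(s,e^{-1/s},0)$ for small $s>0$, and returns to run along the upper edge of the square.

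Every trajectory in $\sigma$ meets $\Pi$ at a right angle. Yet the exit time from $(s,0,-\frac12)$ is $\frac12$ for $s\le0$ and $\frac32$ for $s>0$. A proof that differentiates exit times must exclude such a cell. Its arcs satisfy the exit condition of Definition 3, so our proof needs no such exclusion.

*Example 3.* In the plane, let $\dot x=u$, $|u^1|+|u^2|\le1$, $f^0=1$, $g=0$, and $M=\{0\}$. From a point $a$, move at unit speed parallel to the axes. Annul $x^1$ first if $a^1$ is rational, and $x^2$ first otherwise.

There are finitely many regimes, each with a constant feedback and with an axis or the origin as its exit set. Condition (S2) holds with $\lambda=1$ and $\psi=-(\operatorname{sign}a^1,\operatorname{sign}a^2)$, and the cost $V(a)=|a^1|+|a^2|$ is continuous. So Theorem 1 applies with $N=\varnothing$, although the indicated trajectory depends discontinuously on $a$ at every point off the axes.
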